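\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}
\title{Uniform Asymptotics and Limit Laws for a Binary Search Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ specimens is contaminated with probability $p$, independently of the others. Let $T(N)$ be the number of pooled tests used by Papanicolaou's binary search scheme to find the contaminated ones. We study $T(N)$ for arbitrary $N$, uniformly in $0<p\le\theta$, where $\theta<1$ is fixed.

We obtain the expectation and the variance with errors $O(Np^2\ln N)$ and $O(Np^2\ln^2N)$ and, when $p\to0$, the leading term of every cumulant. The law of $T(N)$ is shown to be within $O(1/\ln N)$, in total variation, of a binomial mixture of rounded normal laws. For $p\sim a/N$ the limit of $T(N)/\ln N$ is $3/(2\ln2)$ times a Poisson variable, which answers a question of Papanicolaou. The Kolmogorov distance between the standardized $T(N)$ and the normal law has exact order $\min\{1,(Np)^{-1/2}\}$. When $Np\to\infty$, normal approximation in total variation holds if and only if $Np/\ln N\to\infty$; at the threshold the normal curve is modulated by a theta function.
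\end{abstract}
\textbf{Keywords.} Adaptive group testing; binary search scheme; periodic fluctuations; local limit theorem; total variation; theta function.\\\\
\textbf{2020 AMS Mathematics Subject Classification.} 60C05; 60F05; 62P10.

\section{Introduction}

Suppose that $N\ge2$ specimens have to be screened. Each one is contaminated with probability $p$ and clean with probability $q:=1-p$, independently of the rest. A test may be applied to any pool of specimens, and it is positive exactly when the pool contains a contaminated one. The use of such tests goes back to Dorfman \cite{Do}; see also \cite{SG}, \cite{H}, and the survey \cite{AJS}.

The following scheme was analyzed by Papanicolaou \cite{P1,P2}. The whole collection is tested first. A group of $m\ge2$ specimens which is known to be contaminated is divided into a left half of size $m':=\lfloor m/2\rfloor$ and a right half of size $m'':=\lceil m/2\rceil$, and the left half is tested. If it is clean, the right half must be contaminated and no test is spent on it. Otherwise the right half is tested too. Every contaminated half is then treated in the same way. (The saved test is described in Section 2 of \cite{P1}, and the formulas of \cite{P2} presuppose it.) We write $T=T(N)$ for the number of tests, $S=S(N):=T(N)-1$, and $K$ for the number of contaminated specimens.

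The groups produced by repeated halving are the nodes of a binary tree. Let $|v|$ be the size of the node $v$, and let $I_v$ indicate that $v$ contains a contaminated specimen. A contaminated internal node causes a test of its left child, and a contaminated left child causes a test of its sibling. Hence
\begin{equation}
S=\sum_v\omega_vI_v,\qquad \omega_v:=\mathbf 1\{v\text{ is internal}\}+\mathbf 1\{v\text{ is a left child}\}.
\label{tree}
\end{equation}
Throughout we put
\[
\lambda:=Np,\qquad\lambda_+:=\max\{\lambda,1\},\qquad\nu:=\log_2N,\qquad\ell:=\log_2\min\{N,1/p\}=\log_2(N/\lambda_+).
\]
At depth $j\le\nu$ there are $2^j$ nodes, each of size $\lfloor N2^{-j}\rfloor$ or $\lceil N2^{-j}\rceil$.

\medskip

For fixed $p$, a central limit theorem for $T$ was proved in \cite{P1}. The paper \cite{P2} treats $p=aN^{-\beta}$. For $\beta=1$ it gives
\begin{equation}
\E[T]=\frac{3a}2\nu+O(1),\qquad\V[T]=\frac{9a}4\nu^2+O(\nu).
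\label{old}
\end{equation}
For $\beta\neq1$ its propositions are upper bounds, and the variance for $\beta<1$ is not considered. It closes by asking for the limit law of $T/\ln N$ when $p=a/N$. General $N$ is reached there by comparison with the neighboring powers of $2$. Since that comparison changes $Np$ by a factor of up to $2$, we work with general $N$ directly; in particular we confirm \eqref{old}.

Some related quantities have been studied elsewhere. Eagle, Gao, Omar, Panario, and Richmond \cite{EGOPR} proved asymptotic normality for a similar count on a complete binary tree, which arises in broadcast encryption. Faller, Pardi, and Steel \cite{FPS} gave conditions for asymptotic normality of the weighted size of the subtree spanned by independently retained leaves. Skorniakov and \v Ci\v zikovien\.e \cite{SC} determined the distribution of the number of tests for a different procedure, the pairwise algorithm. Our method is in the tradition of the saddle point analysis of iterated polynomials by Flajolet and Odlyzko \cite{FO} and of estimates of quasi-power type \cite{Hw}. The main additional task here is to make the estimates uniform in $p$ and valid for all $N$.

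\medskip

In the present work we describe the whole law of $T$, uniformly in $p\le\theta$ for any fixed $\theta<1$. Section 2 deals with moments. For $p=a/N$ it determines the expectation and the variance up to $o(1)$, and for $p\sim aN^{-\beta}$ it gives the leading term of every cumulant, for all $\beta>0$. Section 3 deals with the distribution. Its basic result, Proposition 4, is a local limit theorem given $K=k$, uniform over the entire range $1\le k\le\theta N$. From it we deduce a total variation approximation of $T$ (Proposition 5), the answer to the question of \cite{P2} (Corollary 1), and the exact order of the error in the central limit theorem (Proposition 6). It also reveals two different thresholds. The central limit theorem starts to hold at $Np\to\infty$, but the individual probabilities $\PP\{T=x\}$ follow the normal curve only when $Np\gg\ln N$ (Proposition 7 and Corollary 2).

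We assume $0<p\le\theta<1$ from now on. The positive constants $c,C$, which may change from line to line, and those implied by $O$ and $\asymp$ depend only on $\theta$, unless a subscript indicates otherwise. Notice that $\ell\ge c$.

\section{Uniform asymptotics of the moments of $T(N)$}

We begin with a single contaminated specimen among $m$. If it is the $i$-th one, then $S(m)$ equals $S_i:=\sum_{v\ni i}\omega_v$. Let $\gamma_m$ and $\delta_m$ be the mean and the variance of $S_i$ for uniformly distributed $i$, and set $\Gamma(m):=m\gamma_m$.

\medskip

\textbf{Lemma 1.} There are continuous functions $F_1,F_2$ of period $1$ such that
\begin{equation}
\gamma_N=\tfrac32\nu+F_1(\nu),\qquad\delta_N=\tfrac14\nu+F_2(\nu).
\label{per}
\end{equation}
Moreover, if $m$ is the size of a node at depth $j\le\nu$, then
\begin{equation}
\Gamma(m)=N2^{-j}\left(\gamma_N-\tfrac32j\right)+O(\ln N).
\label{Gam}
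\end{equation}

\textit{Proof}. The polynomials $P_m(z):=\sum_{i=1}^mz^{S_i}$ satisfy $P_1=1$ and $P_m=z^2P_{m'}+zP_{m''}$. Thus $P_{2m}=(z+z^2)P_m$, so that $\gamma_{2m}=\gamma_m+\frac32$ and $\delta_{2m}=\delta_m+\frac14$. Also
\[
P_{2m+1}-P_{2m}=z(P_{m+1}-P_m),\qquad P_{2m+2}-P_{2m+1}=z^2(P_{m+1}-P_m).
\]
Hence $P_{m+1}-P_m=z^i(z^2+z-1)$ for some $0\le i\le2\log_2m$. It follows that $\Gamma(m+1)-\Gamma(m)=O(\ln2m)$, and that $\gamma_{m+1}-\gamma_m$ and $\delta_{m+1}-\delta_m$ are $O(m^{-1}\ln^22m)$.

Let $f(m)$ be either $\gamma_m-\frac32\log_2m$ or $\delta_m-\frac14\log_2m$, interpolated linearly between the integers. Since $f(2m)=f(m)$, we have $f(2^{j+1}x)-f(2^jx)=O(j^22^{-j})$ uniformly in $x\in[1,2]$, for $j\ge1$. So $f(2^jx)$ converges uniformly to a continuous function with equal values at $x=1$ and $x=2$. This gives \eqref{per}.

Finally, $\Gamma(2^jm)=2^j(\Gamma(m)+\frac32jm)$, while $|2^jm-N|<2^j$ implies $\Gamma(2^jm)=\Gamma(N)+O(2^j\ln N)$. This gives \eqref{Gam}.
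\hfill$\blacksquare$

\medskip

\textbf{Remark 1.} Let $\mathrm s_2(i)$ be the sum of the binary digits of $i$. The recursion $\Gamma(m)=\Gamma(m')+\Gamma(m'')+m+m'$ is solved by
\[
\Gamma(N)=N(n+2)-2^{n+1}+\sum_{i<N}\mathrm s_2(i),\qquad n=\lfloor\nu\rfloor.
\]
By Delange's theorem \cite{De} the last sum equals $N(\frac12\nu+F(\nu))$, where $F$ is continuous, $1$-periodic, and nowhere differentiable. Thus $F_1(u)=2-u-2^{1-u}+F(u)$ on $[0,1]$, and $F_1$ is nowhere differentiable too.

\subsection{The expectation of $T(N)$}

Put $W_0:=1$ and $W_j:=3\cdot2^{j-1}$ for $j\ge1$, and define
\[
G_1(x):=\sum_{j\ge0}W_j\,\psi(2^{-j}x),\qquad\psi(x):=e^{-x}-1+x.
\]
Since $0\le\psi'(x)\le x$, we have $0\le G_1'(x)\le Cx$ for $x\geq0$.

\medskip

\textbf{Proposition 1.} Uniformly in $N$ and $p$,
\begin{equation}
\E[T]=1+\lambda\gamma_N-G_1(\lambda)+O(Np^2\ln N).
\label{mean}
\end{equation}
In particular, if $p=a/N$ with $a$ fixed, then
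\[
\E[T]=\frac{3a}2\nu+aF_1(\nu)+1-G_1(a)+O_a\!\left(\frac{\ln N}N\right).
\]

\textit{Proof}. By \eqref{tree},
\[
R(N):=p\Gamma(N)-\E[S(N)]=\sum_v\omega_v\left(q^{|v|}-1+p|v|\right).
\]
Let $n:=\lfloor\nu\rfloor$ and $x_j:=\lambda2^{-j}$. The nodes at depth $j<n$ are internal, and their total weight is $W_j$. If $m$ is the size of one of them, then $|mp-x_j|\le p\le x_j$ and $0\le e^{-mp}-q^m\le mp^2/2$. Hence
\[
q^m-1+mp=\psi(x_j)+O(px_j).
\]
These errors add up to $O(Np^2n)$. The remaining nodes have size at most $2$ and contribute $O(Np^2)$. Also $\sum_{j\ge n}W_j\psi(x_j)=O(Np^2)$. Therefore $R(N)=G_1(\lambda)+O(Np^2\ln N)$.
\hfill$\blacksquare$

\medskip

In view of Remark 1, the $O(1)$ term in \eqref{old} has no limit.

\subsection{The variance of $T(N)$}

Put $W_0':=1$ and $W_j':=2^{j-1}$ for $j\ge1$. With $x_j=\lambda2^{-j}$ as above, define
\[
G_2(\lambda):=\sum_{j\ge0}\Big\{W_j\left[3jx_j(1-e^{-x_j})-2e^{-x_j}G_1(x_j)\right]+W_j'\left[x_j-e^{-x_j}+e^{-2x_j}\right]\Big\}.
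\]

\textbf{Proposition 2.} Uniformly in $N$ and $p$,
\begin{equation}
\V[T]=\lambda(\gamma_N^2+\delta_N)-2\lambda G_1'(\lambda)\gamma_N+G_2(\lambda)+O(Np^2\ln^2N).
\label{var}
\end{equation}
In particular, if $p=a/N$ with $a$ fixed, then
\begin{align*}
\V[T]={}&\frac{9a}4\nu^2+a\left[3F_1(\nu)+\frac14-3G_1'(a)\right]\nu\\
&+a\left[F_1(\nu)^2+F_2(\nu)-2G_1'(a)F_1(\nu)\right]+G_2(a)+O_a\!\left(\frac{\ln^2N}N\right).
\end{align*}

\textit{Proof}. Disjoint nodes have independent indicators, while $\mathrm{Cov}(I_u,I_v)=q^{|v|}(1-q^{|u|})$ for $u\subseteq v$. Also
\[
\lambda(\gamma_N^2+\delta_N)=p\sum_iS_i^2=p\sum_{u,v}\omega_u\omega_v|u\cap v|.
\]
For an internal node $v$ of size $m$ we have
\[
\sum_{u\subsetneq v}\omega_u(1-q^{|u|})=\E[S(m)]-(1-q^m),\qquad\sum_{u\subsetneq v}\omega_u|u|=\Gamma(m)-m.
\]
Group the pairs $u,v$ according to the larger node. Then $\V[T]-\lambda(\gamma_N^2+\delta_N)$ is a sum over nodes, in which a leaf contributes $O(p^2)$ and an internal node $v$ of size $m$ contributes
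\begin{equation}
-2\omega_v\left[(1-q^m)p\Gamma(m)+q^mR(m)\right]+\omega_v(2-\omega_v)\left[mp-q^m+q^{2m}\right].
\label{node}
\end{equation}
The nodes at depth at least $n=\lfloor\nu\rfloor$ contribute $O(Np^2)$ in all.

At depth $j<n$ we have $q^m=e^{-x_j}+O(p)$ and $0\le R(m)\le p\Gamma(m)=O(x_j\ln N)$. Proposition 1 and the bound on $G_1'$ give $R(m)=G_1(x_j)+O(px_j\ln N)$. Together with \eqref{Gam}, this shows that the first bracket in \eqref{node} is
\[
x_j(1-e^{-x_j})\left(\gamma_N-\tfrac32j\right)+e^{-x_j}G_1(x_j)+O(px_j\ln N).
\]
The function $x-e^{-x}+e^{-2x}$ has derivative $O(x)$, so the second bracket is $x_j-e^{-x_j}+e^{-2x_j}+O(px_j)$.

Over depth $j$, the factors $\omega_v$ add up to $W_j$ and the factors $\omega_v(2-\omega_v)$ to $W_j'$. The total error is $O(Np^2\ln^2N)$, and extending the sums to all $j\ge0$ costs $O(Np^2\ln N)$. Since $\sum_jW_jx_j(1-e^{-x_j})=\lambda G_1'(\lambda)$, we obtain \eqref{var}.
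\hfill$\blacksquare$

\subsection{The generating function and the cumulants of $T(N)$}

Let $U_m(y,z)$ be the sum of $y^Kz^{S(m)}$ over the $2^m-1$ configurations of $m$ specimens with $K\ge1$, and let $Q_m:=1+U_m$. Then $U_1=y$ and, according to which halves are contaminated,
\begin{equation}
U_m=z^2U_{m'}U_{m''}+z^2U_{m'}+zU_{m''},\qquad m\ge2.
\label{U}
\end{equation}
Equivalently,
\begin{equation}
Q_m=z^2Q_{m'}Q_{m''}+(1-z)(zQ_{m''}+1).
\label{Q}
\end{equation}
In particular,
\begin{equation}
\max\{1,|Q_m|\}\le\left(|z|^2+|1-z|(1+|z|)\right)\max\{1,|Q_{m'}|\}\max\{1,|Q_{m''}|\}.
\label{Qmax}
\end{equation}
The next lemma says that $U_m$, while it is small, grows at most by the factor $|z+z^2|$ per level, even though the two halves may have different sizes.

\medskip

\textbf{Lemma 2.} Let $A\ge1$, $L\ge0$, $|z|\le11/10$, and $\rho:=\max\{|z+z^2|,3/2\}$. If $|y|\rho^L\le A$ and $m\le2^{L+2}$, then $|U_m(y,z)|\le C_A|y|\rho^L$.

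\smallskip

\textit{Proof}. Put $\Delta_m:=U_{m+1}-U_m$. From \eqref{U},
\begin{gather*}
U_m=(z+z^2)U_{m'}+z(U_{m''}-U_{m'})+z^2U_{m'}U_{m''},\\
\Delta_{2m}=(z+z^2U_m)\Delta_m,\qquad\Delta_{2m+1}=z^2(1+U_{m+1})\Delta_m.
\end{gather*}
Let $u_j$ be the maximum of $|U_m|$ over $2^j\le m\le2^{j+1}$, and $v_j$ the maximum of $|\Delta_m|$ over $2^j\le m<2^{j+1}$. Since $|z|,|z|^2\le5/4$,
\[
u_{j+1}\le\rho u_j+\tfrac54v_j+\tfrac54u_j^2,\qquad v_{j+1}\le\tfrac54(1+u_j)v_j.
\]
As $\rho\ge3/2$, the numbers $e_j:=u_j+5v_j$ satisfy $e_{j+1}\le\rho e_j(1+e_j)$. Hence
\begin{equation}
e_j\le f_j\exp\Big(\sum_{i<j}e_i\Big),\qquad f_j:=\rho^je_0.
\label{ej}
\end{equation}
Here $e_0\le C_A|y|$, so $f_j\le C_A|y|\rho^L\le C_A$ for $j\le L+2$.

As long as $f_j\le1/8$, induction in \eqref{ej} gives $e_j\le2f_j$, because $\sum_{i<j}2f_i\le4f_j\le1/2$. The number of $j\le L+2$ with $f_j>1/8$ is bounded in terms of $A$. Applying the recursive inequality for these few $j$, we get $\sum_{j\le L+2}e_j\le C_A$. The claim now follows from \eqref{ej}.
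\hfill$\blacksquare$

\medskip

We call the nodes at depth $d:=\lfloor\log_2\lambda_+\rfloor$ \emph{blocks}. There are $2^d\le\lambda_+$ blocks, their sizes lie between $2^{\ell-1}$ and $2^{\ell+2}$, and there are $2^d-1\le\lambda$ nodes above them. For small complex $s$ define
\[
\Lambda(s):=\ln\frac{e^s+e^{2s}}2=\frac32s+\ln\cosh\frac s2,\qquad M(w,s):=\E\left[e^{sS+(w-\ell\Lambda(s))K}\right].
\]

\textbf{Lemma 3.} There is $r_0=r_0(\theta)>0$ such that, for $|s|\le r_0$,
\begin{align}
|M(w,s)|&\le e^{C\lambda|s|}\max\{q,|q+pe^w|\}^N&&\text{if }|\mathrm{Re}\,w|\le1,
\label{M1}\\
M(w,s)&=(q+pe^w)^Ne^{\lambda g(w,s)}&&\text{if }|w|\le1,
\label{M2}
\end{align}
where $g$ is analytic in $(w,s)$ and $|g(w,s)|\le C|s|$.

\smallskip

\textit{Proof}. We have $M=q^NQ_N(y,z)$ with $z=e^s$ and $y=(p/q)e^{w-\ell\Lambda(s)}$. For $|s|\le1/20$ Lemma 2 applies with $L=\ell$ and $\rho=2|e^{\Lambda(s)}|$, since
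\[
|y|\rho^\ell=(p/q)|e^w|2^\ell\le C\min\{\lambda,1\}.
\]
So $|U_m|\le C\min\{\lambda,1\}$ for every block size $m$. At $s=0$ we have $Q_m=B^m$, where $B:=1+(p/q)e^w$. Schwarz's lemma in the variable $s$ therefore gives, for blocks,
\begin{equation}
Q_m=B^m+O(\min\{\lambda,1\}|s|).
\label{block}
\end{equation}
Applying \eqref{Qmax} at the nodes above the blocks, and using $2^d\min\{\lambda,1\}\le\lambda$, we get \eqref{M1}.

Now let $|w|\le1$. Then $\mathrm{Re}\,e^w\ge e^{-1}\cos1$, so $|B|\ge1+cp$. Thus, for a block, $Q_m/B^m=1+O(\min\{\lambda,1\}|s|)$.

If $d\ge1$, the block sizes are at least $1/(2p)$. Hence there is $c_1>0$ such that $|Q_m|\ge1+c_1$ for all blocks when $r_0$ is small. Whenever $|Q_{m'}|,|Q_{m''}|\ge1+c_1$, formula \eqref{Q} gives
\[
\frac{Q_m}{Q_{m'}Q_{m''}}=1+O(|s|),
\]
and so again $|Q_m|\ge1+c_1$, if $r_0$ is small. By induction this holds at every node above the blocks. We obtain \eqref{M2} by letting $\lambda g$ be the sum of the principal logarithms of all these ratios, over the blocks and the nodes above them.
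\hfill$\blacksquare$

\medskip

\textbf{Proposition 3.} For every $j\ge1$, the $j$-th cumulant of $S=T-1$ satisfies
\[
\kappa_j=\lambda\left(\tfrac32\ell\right)^j+O_j(\lambda\ell^{j-1}),
\]
uniformly in $N$ and $p$. In particular, if $p\sim aN^{-\beta}$ with $a,\beta>0$, and $\beta_0:=\min\{\beta,1\}$, then
\[
\E[T]-1\sim\frac{3a\beta_0}2N^{1-\beta}\log_2N,\qquad\V[T]\sim\frac{9a\beta_0^2}4N^{1-\beta}(\log_2N)^2.
\]

\textit{Proof}. Let $|s|\le c/\ell$ with $c$ small, and take $w=\ell\Lambda(s)=\frac32\ell s+O(1/\ell)$ in \eqref{M2}. Since $p\le2^{-\ell}\le1/\ell$,
\begin{equation}
\ln\E[e^{sS}]=\lambda\left(e^{3\ell s/2}-1\right)+O(\lambda/\ell),\qquad|s|\le c/\ell.
\label{cgf}
\end{equation}
Cauchy's estimates finish the proof.
\hfill$\blacksquare$

\medskip

For $p\sim aN^{-\beta}$ it follows that the relative errors in \eqref{mean} and \eqref{var} are $O_{a,\beta}(p)$.

\section{Asymptotics of the distribution of $T(N)$}

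Let $Z$ be a standard normal variable independent of everything else, $\varphi_V$ the density of $\sqrt VZ$, and $[x]$ the integer nearest to $x$. We write $\dtv(X,Y):=\sup_A|\PP\{X\in A\}-\PP\{Y\in A\}|$. Two elementary inequalities will be used. For real $x_0,x_1$ and $V>0$, $V'\ge0$,
\begin{gather}
\sum_{x\in\mathbb Z}\left|\PP\{[x_0+\sqrt VZ]=x\}-\varphi_V(x-x_0)\right|\le\frac1V,
\label{round}\\
\dtv\left(x_0+\sqrt VZ,\;x_1+\sqrt{V'}Z\right)\le\frac{|x_0-x_1|}{\sqrt V}+\frac{2|V-V'|}V.
\label{gauss}
\end{gather}
The first follows from the midpoint rule and $\int|\varphi_V''|\le1/V$. The second is trivial if $|V-V'|\ge V/2$. Otherwise it follows from $\int|\varphi_V'|\le V^{-1/2}$ and $\partial_V\varphi_V=\frac12\varphi_V''$.

\subsection{The case of a given number of contaminated specimens}

The law of $T$ given $K=k$ does not depend on $p$. Denote its mean and variance by $\mu_k$ and $\sigma_k^2$; thus $\mu_0=1$ and $\sigma_0=0$. Below, the logarithm of a moment generating function is the analytic branch which vanishes at $0$, and its existence is part of each assertion.

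\medskip

\textbf{Lemma 4.} There are $\lambda_0\ge1$ and $r_1>0$, depending only on $\theta$, with the following property. If $\lambda\ge\lambda_0$, there is an analytic function $\Psi(\alpha,s)$ on $|\alpha-1|<r_1$, $|s|<r_1$, with $|\Psi|\le C$, such that
\[
\ln\E[e^{sS}\mid K=k]=k\ell\Lambda(s)+\lambda\Psi(k/\lambda,s)+O(1)
\]
for all integers $k$ with $|k/\lambda-1|<r_1$ and all $|s|<r_1$.

\smallskip

\textit{Proof}. For $|w|\le1$ put
\[
h_0(w):=p^{-1}\ln(q+pe^w)-w,\qquad h(w):=h_0(w)+(1-\alpha)w+g(w,s),
\]
and let $\varepsilon:=|\alpha-1|+|s|$. Then $h-h_0=O(\varepsilon)$. Also
\[
h_0'(w)=\frac{q(e^w-1)}{q+pe^w},\qquad|h_0'(w)|\asymp|w|,\qquad h_0''(0)=q.
\]
If $r_1$ is small, Cauchy's estimates and Rouch\'e's theorem show that $h'$ has exactly one zero $w_*$ in $|w|<1/2$. This zero is simple, hence analytic in $(\alpha,s)$, and $w_*=O(\varepsilon)$. Therefore
\[
\Psi_0(\alpha,s):=h(w_*)=O(\varepsilon),\qquad h''(w_*)=q+O(\varepsilon).
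\]

Take $\alpha=k/\lambda$. Extracting a coefficient of the polynomial $M$ in $e^w$ gives
\begin{equation}
e^{-k\ell\Lambda(s)}\E[e^{sS};K=k]=\frac1{2\pi}\int_{-\pi}^\pi M(w_*+it,s)e^{-k(w_*+it)}\,dt.
\label{coef}
\end{equation}
Since $h'''$ is bounded on $|w|\le3/4$, we can fix $t_0\in(0,1/4]$, independently of $r_1$, so that for $|t|\le t_0$
\[
h(w_*+it)=\Psi_0-\tfrac12h''(w_*)t^2+O(|t|^3),
\]
with a remainder of modulus at most $qt^2/8$. We may assume $\mathrm{Re}\,h''(w_*)\ge q/2$. By \eqref{M2} the integrand equals $e^{\lambda h(w_*+it)}$ on this interval, which therefore contributes
\[
e^{\lambda\Psi_0}\left[(2\pi\lambda h''(w_*))^{-1/2}+O(1/\lambda)\right].
\]

For $t_0\le|t|\le\pi$ we use $|q+pe^{it}|^2=1-2pq(1-\cos t)$. It gives
\[
\max\{q,|q+pe^{w_*+it}|\}\le1-cp+Cp\varepsilon.
\]
By \eqref{M1} the integrand has modulus at most $e^{\lambda(C\varepsilon-c)}$. This is at most $|e^{\lambda\Psi_0}|e^{-c\lambda/2}$ if $r_1$ is small.

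Thus \eqref{coef} equals $(2\pi q\lambda)^{-1/2}e^{\lambda\Psi_0}(1+O(\varepsilon+\lambda^{-1/2}))$. The last factor is within $1/2$ of $1$ for small $r_1$ and large $\lambda_0$. Divide by the value at $s=0$ and put $\Psi(\alpha,s):=\Psi_0(\alpha,s)-\Psi_0(\alpha,0)$.
\hfill$\blacksquare$

\medskip

The next result says that, given $K=k$, the variable $S$ resembles a sum of $k\log_2(N/k)$ independent variables uniform on $\{1,2\}$.

\medskip

\textbf{Proposition 4.} Let $1\le k\le\theta N$ and $H=H_k:=k\log_2(N/k)$. There is $r_2=r_2(\theta)>0$ such that
\begin{align}
&\ln\E[e^{sS}\mid K=k]=H\Lambda(s)+R_k(s),\quad|R_k(s)|\le Ck,&&|s|\le r_2,
\label{A}\\
&\left|\E[e^{itS}\mid K=k]\right|\le e^{-cHt^2},&&-\pi\le t\le\pi.
\label{B}
\end{align}
Moreover,
\begin{equation}
\mu_k=\tfrac32H+O(k),\qquad\sigma_k^2=\tfrac14H+O(k),\qquad\sigma_k^2\asymp H,
\label{mom}
\end{equation}
and
\begin{equation}
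\sum_{x\in\mathbb Z}\left|\PP\{T=x\mid K=k\}-\PP\{[\mu_k+\sigma_kZ]=x\}\right|\le\frac C{\sqrt k\,\log_2(N/k)}.
\label{llt}
\end{equation}

\textit{Proof}. We are free to choose $p=k/N$. Then $\lambda=k$ and $H=k\ell\ge ck$.

\smallskip

\emph{Proof of \eqref{A}.} For $k\ge\lambda_0$ this is contained in Lemma 4. For $k<\lambda_0$, use \eqref{coef} with $w_*$ replaced by $0$, together with \eqref{M1} and $\PP\{K=k\}\ge q^N\ge c$. They show that $e^{-H\Lambda(s)}\E[e^{sS}\mid K=k]$ is bounded by $C$ for $|s|\le r_0$. This function equals $1$ at $s=0$. By Schwarz's lemma it stays within $1/2$ of $1$ on a smaller fixed disk.

\smallskip

\emph{Proof of \eqref{B}.} Write $\phi(t):=\E[e^{itS}\mid K=k]$. Suppose first that $\ell\ge\ell_0$, a large constant. Since $R_k(0)=0$ and $R_k'(0)$ is real, \eqref{A} gives, for $|t|\le r_2/2$,
\[
\ln|\phi(t)|\le H\ln\cos(t/2)+Ckt^2\le-Ht^2/16.
\]
For $r_2/2\le|t|\le\pi$ take $z=e^{it}$, so that $\rho=\max\{2\cos(t/2),3/2\}\le2^{1-c}$. On the circle $|y|=\rho^{-\ell}$, Lemma 2 gives $|Q_m|\le C$ for the blocks, and then \eqref{Qmax} gives $|Q_N|\le C^k$. The coefficient of $y^k$ in $Q_N$ is $\binom Nk\phi(t)$, and $\binom Nk\ge2^{k\ell}$. By Cauchy's inequality,
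\[
|\phi(t)|\le C^k(\rho/2)^{k\ell}\le C^k2^{-cH}.
\]
This proves \eqref{B} if $\ell_0$ is large enough.

Now suppose $\ell<\ell_0$, so that $pq\ge c$. By induction on $N$, the tree has at least $N/3$ nodes of size $2$. Let $J$ be the number of these which contain exactly one contaminated specimen. Condition on the number of contaminated specimens in each such node and on the states of all other specimens. By \eqref{tree}, $S$ is then a constant plus a binomial variable with parameters $J$ and $1/2$. Using $\cos(t/2)\le e^{-t^2/\pi^2}$ and Jensen's inequality, we get
\[
|\phi(t)|\le\E[e^{-J}\mid K=k]^{t^2/\pi^2}.
\]
Since $k$ is a mode of $K$, we have $\PP\{K=k\}\ge1/(N+1)$. Hence, for large $N$,
\[
\E[e^{-J}\mid K=k]\le(N+1)\left(1-2pq(1-e^{-1})\right)^{N/3}\le e^{-cN}.
\]
For each of the finitely many remaining pairs $(N,k)$ the left side is less than $1$, because $1\le k<N$. As $H\le N$, \eqref{B} follows.

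\smallskip

\emph{Proof of \eqref{mom} and \eqref{llt}.} Cauchy's estimates in \eqref{A} give the first two formulas in \eqref{mom}. Letting $t\to0$ in \eqref{B} gives $\sigma_k^2\ge cH$.

For small $t$ write
\[
\chi(t):=\E[e^{it(T-\mu_k)}\mid K=k]-e^{-\sigma_k^2t^2/2}=e^{-\sigma_k^2t^2/2}\left(e^{D(t)}-1\right).
\]
By \eqref{A} and $\Lambda'''(0)=0$, there is a small fixed $t_1$ such that, for $|t|\le t_1$,
\[
|D^{(j)}(t)|\le C\left(H|t|^{4-j}+k|t|^{3-j}\right)\quad(j=0,1,2),\qquad|D(t)|\le\sigma_k^2t^2/4.
\]
With $\varepsilon:=H^{-1}+kH^{-3/2}\le C$, it follows that
\[
|\chi^{(j)}(t)|\le C\varepsilon H^{j/2}e^{-cHt^2},\qquad|t|\le t_1,\quad j=0,1,2.
\]

We now apply Fourier inversion. By \eqref{B}, the range $|t|>t_1$ contributes $O(e^{-cH})$. The integral of $\chi(t)e^{-it(x-\mu_k)}$ over $|t|\le t_1$ is estimated directly if $|x-\mu_k|\le\sqrt H$, and after two integrations by parts otherwise. The result is
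\[
\left|\PP\{T=x\mid K=k\}-\varphi_{\sigma_k^2}(x-\mu_k)\right|\le\frac{C\varepsilon\sqrt H}{H+(x-\mu_k)^2}+Ce^{-cH}.
\]
Summing over $|x-\mu_k|\le H$ gives $O(\varepsilon)$. We pass to the rounded normal law by \eqref{round}. Outside this range both laws have mass $O(1/H)$, by Chebyshev's inequality. Finally, $\varepsilon\le C/(\sqrt k\,\ell)$.
\hfill$\blacksquare$

\subsection{The case of an arbitrary prevalence}

Let $\theta':=(1+\theta)/2$. By Hoeffding's inequality $\PP\{K>\theta'N\}\le e^{-cN}$. From now on Proposition 4 is applied with $\theta'$ in place of $\theta$.

\medskip

\textbf{Proposition 5.} For all $N\ge2$ and $0<p\le\theta$,
\[
\dtv\big(T,\,[\mu_K+\sigma_KZ]\big)\le\frac C{\ell\sqrt{\lambda_+}}\le\frac{C'}{\ln N},
\]
where $C$ and $C'$ depend only on $\theta$.

\smallskip

\textit{Proof}. There is no error on $\{K=0\}$, and the event $\{K>\theta'N\}$ is negligible. If $1\le k\le\lambda_+$, then $\log_2(N/k)\ge\ell$. If $\lambda_+<k\le\theta'N$, then
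\[
\ell=\log_2(N/k)+\log_2(k/\lambda_+)\le C\sqrt{k/\lambda_+}\,\log_2(N/k).
\]
So the right side of \eqref{llt} is at most $C\ell^{-1}(k^{-1/2}+\lambda_+^{-1/2})$. Since $\E[1/(K+1)]\le1/\lambda$, we have $\E[K^{-1/2};K\ge1]\le C\lambda_+^{-1/2}$. Averaging over $k$ proves the first inequality. The second follows from $\nu=\ell+\log_2\lambda_+\le C\ell\sqrt{\lambda_+}$.
\hfill$\blacksquare$

\medskip

\textbf{Corollary 1.} Let $p\sim a/N$ with $a>0$, and let $\Pi$ be a Poisson variable with mean $a$. Then, as $N\to\infty$,
\begin{equation}
\frac T{\ln N}\xrightarrow{d}\frac3{2\ln2}\,\Pi,\qquad\left(K,\frac{T-\frac32\nu K}{\sqrt\nu}\right)\xrightarrow{d}\left(\Pi,\tfrac12\sqrt\Pi\,Z\right).
\label{pois}
\end{equation}
Furthermore, for large $N$,
\begin{equation}
\dtv\left(T,\;1+\left[\tfrac32\nu\Pi+\tfrac12\sqrt{\nu\Pi}\,Z\right]\right)\le|Np-a|+\frac{C_a}{\sqrt\nu}.
\label{poistv}
\end{equation}

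\textit{Proof}. By \eqref{mom}, both $\mu_k-1-\frac32k\nu$ and $\sigma_k^2-\frac14k\nu$ are $O(k\ln2k)$ for $1\le k\le\theta'N$. Le Cam's inequality \cite{LC} gives $\dtv(K,\Pi)\le Np^2+|Np-a|$. Hence \eqref{pois} follows from \eqref{llt} for each fixed $k$.

By \eqref{gauss}, replacing $(\mu_k,\sigma_k^2)$ with $(1+\frac32k\nu,\frac14k\nu)$ costs $O(\sqrt{k/\nu}\,\ln2k)$ in total variation. The average of this over $K$ is $O_a(\nu^{-1/2})$. Now Proposition 5 and Le Cam's inequality give \eqref{poistv}.
\hfill$\blacksquare$

\medskip

The first limit in \eqref{pois} answers the open question of \cite{P2}.

\subsection{The case where $Np$ is large}

As $\lambda$ grows, the components of the mixture in Proposition 5 become wider and eventually overlap. To follow this process, put
\[
\mu:=\E[T],\qquad\sigma^2:=\V[T],\qquad b:=\frac{\mathrm{Cov}(T,K)}{\lambda q},\qquad\tau^2:=\sigma^2-b^2\lambda q.
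\]

\textbf{Lemma 5.} There is $\lambda_1=\lambda_1(\theta)$ such that, for $\lambda\ge\lambda_1$,
\begin{equation}
b=\tfrac32\ell+O(1),\qquad\tau^2=\tfrac14\lambda\ell+O(\lambda),\qquad\tau^2\asymp\lambda\ell,\qquad\sigma^2\asymp\lambda\ell^2,
\label{par}
\end{equation}
and
\begin{equation}
\dtv\big(T,\,[\mu+b(K-\lambda)+\tau Z]\big)\le C\lambda^{-1/2}.
\label{lin}
\end{equation}

\textit{Proof}. Differentiate the formula of Lemma 4 at $s=0$, using Cauchy's estimates, and expand in $\alpha$ about $1$. This yields real numbers $A_0,A_2=O(\lambda)$ and $A_1=O(1)$, independent of $k$, such that for $|k-\lambda|\le r_1\lambda/2$
\begin{align*}
\mu_k&=\tfrac32k\ell+A_0+A_1(k-\lambda)+O\left(1+(k-\lambda)^2/\lambda\right),\\
\sigma_k^2&=\tfrac14k\ell+A_2+O\left(1+|k-\lambda|+(k-\lambda)^2/\lambda\right).
\end{align*}
By \eqref{mom} these formulas hold also for the other $k\in[0,\theta'N]$. Indeed, for such $k$ the quantities $\lambda$, $k$, and $|H_k-k\ell|=k|\log_2(k/\lambda)|$ are all $O((k-\lambda)^2/\lambda)$, where $H_0:=0$. The event $\{K>\theta'N\}$ is negligible in the expectations below, since all the variables involved are bounded by powers of $N$.

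We have $\E[(K-\lambda)^4]\le C\lambda^2$. So $\mu_K$ is within $O(1)$, in $L_2$, of an affine function of $K$ with slope $\frac32\ell+A_1$. The best affine approximation of $\mu_K$ in $L_2$ is $\mu+b(K-\lambda)$. Therefore $b=\frac32\ell+O(1)$ and
\[
D_0:=\E\left[(\mu_K-\mu-b(K-\lambda))^2\right]\le C.
\]
The law of total variance gives $\tau^2=\E[\sigma_K^2]+D_0$. Hence
\[
\tau^2=\tfrac14\lambda\ell+O(\lambda),\qquad\E|\sigma_K^2-\tau^2|\le C\ell\sqrt\lambda.
\]
For large $\lambda$ the event $\{\lambda/2\le K\le\lambda\}$ has probability at least $1/4$, and on it $\sigma_K^2\ge c\lambda\ell$ by \eqref{mom}. Thus $\tau^2\asymp\lambda\ell$. Next, $\sigma^2=b^2\lambda q+\tau^2\asymp\lambda\ell^2$; the lower bound comes from the first term if $\ell$ is large, and from the second if $\ell$ is bounded.

Finally, apply \eqref{gauss} given $K$, with $V=\tau^2$. The average error is at most $\sqrt{D_0}/\tau+C\ell\sqrt\lambda/\tau^2\le C\lambda^{-1/2}$. Together with Proposition 5 this proves \eqref{lin}.
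\hfill$\blacksquare$

\medskip

\textbf{Proposition 6.} For all $N\ge2$ and $0<p\le\theta$,
\[
d_{\mathrm K}:=\sup_x\big|\PP\{T\le\mu+\sigma x\}-\PP\{Z\le x\}\big|\asymp\min\{1,(Np)^{-1/2}\}.
\]
In particular, $(T-\mu)/\sigma$ converges in distribution to $Z$ if and only if $Np\to\infty$.

\smallskip

\textit{Proof}. If $\lambda$ is bounded, the atom $\PP\{T=1\}=q^N\ge e^{-C\lambda}$ shows that $d_{\mathrm K}\asymp1$. So let $\lambda$ be large.

For the upper bound, condition on $Z$ and apply the Berry--Esseen theorem to the binomial variable $K$. It shows that the distribution function of $\mu+b(K-\lambda)+\tau Z$ is uniformly within $C\lambda^{-1/2}$ of that of $\mu+\sigma Z$. Rounding adds $O(1/\sigma)$, and \eqref{lin} completes the estimate.

For the lower bound, use Proposition 3 to fix $\ell_1$ such that $\kappa_3\asymp\lambda\ell^3$ for $\ell>\ell_1$. Suppose $\ell\le\ell_1$. The distribution function of $T$ is constant on $[\lfloor\mu\rfloor,\lfloor\mu\rfloor+1)$, so $d_{\mathrm K}\ge c/\sigma\ge c\lambda^{-1/2}$.

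Suppose $\ell>\ell_1$, and put $Y:=(T-\mu)/\sigma$. By \eqref{cgf} and \eqref{par},
\[
\E[e^{itY}]=e^{-t^2/2}\left(1-\frac{i\kappa_3t^3}{6\sigma^3}\right)+O(1/\lambda),\qquad|t|\le1,
\]
where $\kappa_3/\sigma^3\asymp\lambda^{-1/2}$. Let $f(x):=\int e^{itx}f_0(t)\,dt$, with a fixed smooth nonzero $f_0\ge0$ supported in $(0,1)$. Then
\[
c\lambda^{-1/2}\le\big|\E[f(Y)]-\E[f(Z)]\big|\le d_{\mathrm K}\int|f'|.
\]
\hfill$\blacksquare$

\medskip

The individual probabilities have a finer structure. Let
\[
\hat k(x):=\lambda+\frac{b\lambda q}{\sigma^2}(x-\mu),\qquad\eta:=\frac{\lambda q\tau^2}{\sigma^2}.
\]
Thus $\hat k(T)$ is the best affine predictor of $K$ from $T$, and $\eta=\E[(K-\hat k(T))^2]$. By \eqref{par}, for $\lambda\ge\lambda_1$ we have $\eta\asymp\lambda/\ell$, and $\eta\sim\lambda/(9\ell)$ as $\ell\to\infty$. Define the theta function
\[
\vartheta_\eta(y):=\sum_{k\in\mathbb Z}\varphi_\eta(k-y)=1+2\sum_{j\ge1}e^{-2\pi^2j^2\eta}\cos(2\pi jy),
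\]
where the second equality is the Poisson summation formula.

\medskip

\textbf{Proposition 7.} For $p\le\theta$ and $Np\ge\lambda_1$,
\[
\sum_{x\in\mathbb Z}\left|\PP\{T=x\}-\varphi_{\sigma^2}(x-\mu)\,\vartheta_\eta\big(\hat k(x)\big)\right|\le\frac C{\sqrt{Np}}.
\]

\textit{Proof}. We use the classical local estimate for the binomial law (Prokhorov \cite{Pr}),
\[
\sum_{k\in\mathbb Z}\left|\PP\{K=k\}-\varphi_{\lambda q}(k-\lambda)\right|\le C(\lambda q)^{-1/2}.
\]
Combined with \eqref{lin} and \eqref{round}, it shows that the sequence $\PP\{T=x\}$ differs from
\[
\sum_{k\in\mathbb Z}\varphi_{\lambda q}(k-\lambda)\,\varphi_{\tau^2}\big(x-\mu-b(k-\lambda)\big)
\]
by at most $C\lambda^{-1/2}$, in the sum of absolute values over $x$. Each summand is a bivariate normal density at $(k,x)$. Factoring it in the other order gives $\varphi_{\sigma^2}(x-\mu)\,\varphi_\eta(k-\hat k(x))$. Summation over $k$ finishes the proof.
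\hfill$\blacksquare$

\medskip

\textbf{Corollary 2.} Let $N\to\infty$ with $p\le\theta$, $Np\to\infty$, and $Np/\log_2N\to\zeta\in[0,\infty]$. Then
\[
\dtv\big(T,\,[\mu+\sigma Z]\big)\longrightarrow
\begin{cases}
1,&\zeta=0,\\[2pt]
\displaystyle\frac12\int_0^1\left|\vartheta_{\zeta/9}(y)-1\right|dy,&0<\zeta<\infty,\\[8pt]
0,&\zeta=\infty.
\end{cases}
\]
Consequently, under $p\le\theta$ and $Np\to\infty$, this distance tends to $0$ if and only if $Np/\ln N\to\infty$.

\smallskip

\textit{Proof}. Put $X:=[\mu+\sigma Z]$. If $\eta$ is bounded away from $0$, then $\vartheta_\eta$ is bounded, and Proposition 7 with \eqref{round} gives
\begin{equation}
2\dtv(T,X)=\E\left|\vartheta_\eta(\hat k(X))-1\right|+O(\lambda^{-1/2}).
\label{last}
\end{equation}
If $\zeta=\infty$, then $\eta\ge c\lambda/\nu\to\infty$, so $\vartheta_\eta\to1$ uniformly.

Let $\zeta<\infty$. Then $\ell\sim\nu$ and $\eta\to\zeta/9$. By \eqref{par},
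\[
\hat k(X)=\lambda+\frac{b\lambda q}\sigma Z+O(1/\ell),\qquad\frac{b\lambda q}\sigma\sim\sqrt\lambda\to\infty.
\]
So $\hat k(X)$ is asymptotically uniform modulo $1$. For $\zeta>0$ we have $\vartheta_\eta\to\vartheta_{\zeta/9}$ uniformly, and the claim follows from \eqref{last}.

For $\zeta=0$ we have $\E[(K-\hat k(T))^2]=\eta\to0$. Fix $\varepsilon\in(0,1/2)$. The probability of lying within $\varepsilon$ of an integer tends to $1$ for $\hat k(T)$ and to $2\varepsilon$ for $\hat k(X)$. Hence $\dtv(T,X)\to1$.

The last assertion follows by passing to subsequences, since the limit is positive for every finite $\zeta$.
\hfill$\blacksquare$

\medskip

\textbf{Remark 2.} For $p\sim aN^{-\beta}$ with $0<\beta<1$, and also for fixed $p$, the parameter $\eta$ grows at least like a power of $N$. Then \eqref{last} gives normal approximation in total variation with error $O((Np)^{-1/2})$. For fixed $p$ this strengthens the central limit theorem of \cite{P1}. In contrast, when $1\ll Np\ll\ln N$, the number of tests is asymptotically normal and yet determines the number of contaminated specimens: $K=[\hat k(T)]$ with probability tending to $1$.

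\medskip

Our approximations control absolute errors, so they say little about values of very small probability. We therefore end with a question.

\medskip

\textbf{Open Question.} For $p=a/N$, find an asymptotic formula with vanishing relative error for $\PP\{T(N)=x\}$ when $x$ lies in the gaps between the peaks at $\frac32k\log_2N$, $k=1,2,\ldots$

\end{document}
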